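# Coresets for Regressions with Incomplete Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Sudhir and Vishnoi gave coresets for generalized least squares with $\mathsf{AR}(q)$ errors whose size depends on neither the number $N$ of individuals nor the number $T$ of periods. We show that this guarantee cannot be extended to panels with missing observations. When each individual is observed at most $q$ times and $q\ge2$ is fixed, the optimal size is $\Theta(T^{q-1}\min\{d/\varepsilon^2,d^2\})$, where $d$ is the number of features. For arbitrary observation patterns, under their norm constraint on the autocorrelation vector, the optimal size grows as $T^{\nu+O(\sqrt q)}$, where $\nu=\Theta(q)$ is the number of unit roots that the constraint permits. If the covariance has condition number at most $\kappa$, the factor $\kappa$ paid by their reduction to ordinary least squares is necessary up to logarithms. For $\mathsf{AR}(1)$ errors, missing observations cost a logarithmic factor, and this is tight.

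## 1 Introduction

A panel dataset follows $N$ individuals over $T$ periods and records features $x_{it}\in\mathbb R^d$ and outcomes $y_{it}\in\mathbb R$. Many panels have gaps: households skip survey waves, and patients miss visits. Individual $i$ is then observed only on a set $O_i$ of periods. With errors following an autoregression $\mathsf{AR}(q)$ with coefficients $\rho\in\mathbb R^q$, the objective of the generalized least-squares estimator (GLSE) is
$$\psi(\beta,\rho)=\sum_{i\in[N]}(y_i-X_i\beta)^\top\,\Omega_\rho[O_i]^{-1}\,(y_i-X_i\beta).$$
Here $\Omega_\rho[O_i]$ is the covariance of the errors at the observed periods [J80, BW99].

A coreset is a small weighted set of individual-time pairs that approximates $\psi$ for all $(\beta,\rho)$. Huang, Sudhir and Vishnoi [HSV20] introduced coresets for this problem when every period is observed. Assuming $\|\rho\|_2^2\le1-\lambda$, they give size $\mathrm{poly}(q,d,1/\varepsilon,1/\lambda)$ by comparing GLSE with the ordinary least-squares estimator (OLSE). For gaps, they suggest filling in zeros. This is exact for OLSE, but it changes the GLSE objective (Remark 2.2). We therefore ask: *can the coreset size remain independent of $T$ when observations are missing, and if not, how fast must it grow?*

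**Our contributions.** Let $\Delta:=\min\{d/\varepsilon^2,d^2\}$, the order of the coreset size for OLSE.

1. If every individual has at most $r$ observations, where $2\le r\le q$, the optimal size over stationary $\rho$ is $\Theta_r(T^{r-1}\Delta)$ (Theorem 4.1). Up to a constant factor, one cannot beat a separate coreset for each pattern of gaps.
2. For arbitrary patterns and stationary $\rho$ with $\|\rho\|_2^2\le1-\lambda$, the optimal exponent of $T$ is $\nu+O(\sqrt q)$ (Theorem 4.2). Here $\nu$ is the largest number of unit roots compatible with the constraint, and $\nu\ge\lfloor q/2\rfloor$ if $\lambda\le1/2$.
3. If $\Omega_\rho$ has condition number at most $\kappa$, the optimal number of sampled individuals is linear in $\kappa$ up to logarithms, already for $q,T=\mathrm{polylog}\,\kappa$ (Theorem 5.1). Complete panels need no dependence on $\kappa$.
4. For $q=1$, size $O(\varepsilon^{-2}d\log(2\min\{T,1/\lambda\}))$ suffices, and it is necessary when $d\ge\varepsilon^{-2}$ (Theorem 6.1).

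The first two lower bounds come from aliasing. Near $r$ unit roots, the errors behave like a combination of $r$ pure oscillations. For special frequencies, the last of $r$ observations is almost determined by the earlier ones, so it receives a very large weight. The main difficulty is to make this happen for one pattern and for none of $\Omega(T^{r-1})$ others. We do so by comparing the tangent spaces of the singular sets at roots of unity of large algebraic degree.

### 1.1 Related work

Least squares has coresets of size $O(d/\varepsilon^2)$ [BSS12, BDM13] and exact coresets of size $O(d^2)$ [MJF19]. Complete graphs are the standard hard instances [BSS12, ST18], and we use them to obtain the factor $\Delta$.

The closest work is [HSV20]. Its lower bound concerns a clustered variant of GLSE and uses a minimum over two regression vectors. Our instances have a single regression vector. The sequel [HSV21] studies mixtures of $\mathsf{AR}(1)$ series of unequal lengths, without gaps.

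Braverman, Jiang, Krauthgamer and Wu [BJKW21] study coresets for clustering with missing coordinates. Their lower bound indexes points by subsets and isolates each point with a query. Section 5 follows that plan, with seasonal components taking the role of cluster centers.

Exact Gaussian likelihoods with missing observations are classical [J80, HP84], and Baltagi and Wu [BW99] treat unequally spaced $\mathsf{AR}(1)$ panels. We know of no earlier coreset bounds for these objectives.

## 2 $\ell_2$-regression with incomplete panel data

We number the periods $0,\dots,T-1$. Individual $i$ is observed on a nonempty set $O_i$, called its *pattern*. For $t\in O_i$, put $z_{it}=(x_{it},y_{it})$. The residual is $e_{it}=z_{it}^\top v$, where $v=(-\beta,1)$. We write $A[O]$ for the principal submatrix of $A$ on $O$.

Let $a_\rho(z)=1-\sum_{j=1}^q\rho_jz^j$. The *stationary region* $\mathcal S_q$ consists of those $\rho$ for which $a_\rho$ has no zero in $|z|\le1$. Its closure $\overline{\mathcal S}_q$ is compact and allows zeros on $|z|=1$. These zeros are the *unit roots*, which we count with multiplicity. For $\rho\in\mathcal S_q$, the stationary process with unit innovation variance has covariance
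$$\Omega_\rho(t,t')=\frac1{2\pi}\int_0^{2\pi}\frac{e^{\mathrm i(t-t')\vartheta}}{|a_\rho(e^{-\mathrm i\vartheta})|^2}\,d\vartheta.\tag{1}$$

**Definition 2.1 (GLSE with missing observations).** The objective is $\psi=\sum_i\psi_i$, where
$$\psi_i(\beta,\rho)=e_i^\top\Omega_\rho[O_i]^{-1}e_i=\sum_{t\in O_i}\psi_{it}(\beta,\rho),\qquad \psi_{it}=\frac{(e_{it}-\hat e_{it})^2}{\sigma_{it}^2}.$$
Here $\hat e_{it}$ is the best linear predictor, under $\Omega_\rho$, from the earlier observed residuals of $i$, and $\sigma_{it}^2$ is its error variance.

**Remark 2.2.** On complete panels, these are exactly the terms of [HSV20] when $q=1$. For $q\ge2$, only the first $q$ terms of each individual differ; see Remark 4.8.

Filling gaps with zeros, as in [HSV20, Remark 2.1], treats an unobserved error as known to vanish. For example, take $q=1$ and observe every second period. The zero-filled objective then has the form $A(\beta)+\rho^2B(\beta)$ with $B\ge0$. It is minimized at $\rho=0$ whatever the data are.

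## 3 Our coreset definitions for incomplete panel data

Throughout, $d\ge1$ and $0<\varepsilon\le1/10$. The notation $\tilde O$ hides logarithms of $d,q,T,\kappa$.

**Definition 3.1 (Coresets for GLSE).** An $\varepsilon$-coreset over $\mathcal R\subseteq\mathcal S_q$ is a set $S$ of observed pairs with weights $w(i,t)\ge0$ such that
$$\sum_{(i,t)\in S}w(i,t)\psi_{it}(\beta,\rho)\in(1\pm\varepsilon)\,\psi(\beta,\rho)\quad\text{for all }\beta\in\mathbb R^d,\ \rho\in\mathcal R.$$
For given $T,d,\varepsilon$, let $\mathrm{size}(\mathcal R)$ be the smallest possible $|S|$ in the worst case over panels with any $N$. Let $\mathrm{size}_r(\mathcal R)$ be the same quantity for panels with all $|O_i|\le r$.

As in [HSV20], the earlier observations needed to evaluate a selected term are not counted in $|S|$. This only strengthens the lower bounds.

The stationary part of the parameter set of [HSV20] is
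$$\mathcal R_\lambda=\{\rho\in\mathcal S_q:\|\rho\|_2^2\le1-\lambda\},\qquad\lambda\in(0,1).$$
This constraint does not in general keep $\rho$ away from unit roots. The proof of [HSV20, Lemma 4.4] bounds the precision matrix $P_\rho^\top P_\rho$ below by $\lambda I$ using the eigenvalues of the triangular filter $P_\rho$, where singular values are needed. For $\rho=(1/2,1/2)$, one has $\|P_\rho\mathbf 1\|^2=3/4$ and $\|\mathbf 1\|^2=T$. We therefore treat the norm constraint and a true condition-number bound separately, in Sections 4 and 5.

All our lower bounds use the following notion.

**Definition 3.2 (Separated template).** A *template* is a finite collection of scalar series, each with a pattern. Treating the series as residuals makes each term $\psi_{it}$ a function of $\rho$. The template is *$n$-separated over $\mathcal R$* if its nonzero terms can be divided into $n$ classes such that:

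- terms in the same class are positive constant multiples of one another;
- with $u_k$ the sum of class $k$, for every $k$ there is $\rho^{(k)}\in\mathcal R$ satisfying
$$\sum_{j\ne k}u_j(\rho^{(k)})<\tfrac23\,u_k(\rho^{(k)}).\tag{2}$$

The *spike* on a pattern $O$ is the series that equals $1$ at the last period of $O$ and $0$ on $O^-:=O\setminus\{\max O\}$. Its only nonzero term is the last diagonal entry of $\Omega_\rho[O]^{-1}$, namely
$$u_O(\rho)=\frac{\det\Omega_\rho[O^-]}{\det\Omega_\rho[O]}.\tag{3}$$

## 4 Coresets for GLSE with missing observations

**Theorem 4.1 (Few observations per individual).** *Let $2\le r\le q$. For all sufficiently large $T$,*
$$\mathrm{size}_r(\mathcal S_q)=\Theta(T^{r-1}\Delta).$$
*The constants and the threshold on $T$ depend only on $r$.*

Let $\nu(q,\lambda)$ be the largest number of unit roots of $a_\rho$ over $\rho\in\overline{\mathcal S}_q$ with $\|\rho\|_2^2\le1-\lambda$.

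**Theorem 4.2 (Arbitrary patterns).** *Fix $q$ and $\lambda$, and let $\nu=\nu(q,\lambda)$. Then $\lfloor q/\lceil(1-\lambda)^{-1}\rceil\rfloor\le\nu\le q$. For all sufficiently large $T$,*
$$\Omega(T^{\nu-3}\Delta)\le\mathrm{size}(\mathcal R_\lambda)\le\tilde O\big(T^{\nu+C\sqrt q}\,d^2/\varepsilon^2\big),$$
*where $C$ is absolute and the hidden constants depend on $q,\lambda$. Moreover, $\mathrm{size}(\mathcal S_q)=\tilde O(T^{3q+2}d^2/\varepsilon^2)$.*

Both lower bounds also hold for the number of distinct individuals in the coreset.

### 4.1 Useful facts for Theorems 4.1 and 4.2

**Theorem 4.3 (Sparsification [BSS12, CNW16]).** *Suppose finitely many vectors satisfy $\sum_jR_jR_j^\top\preceq I$ and $\sum_j\|R_j\|^2\le k$, where $k\ge1$. Then there are weights $w_j\ge0$, of which $O(k/\varepsilon^2)$ are nonzero, with $\|\sum_j(w_j-1)R_jR_j^\top\|\le\varepsilon$.*

Together with Carathéodory's theorem, this shows that a sum of squares of linear forms in $k$ variables is preserved within $1\pm\varepsilon$ by $O(\min\{k/\varepsilon^2,k^2\})$ reweighted terms.

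**Theorem 4.4 (Feldman–Langberg framework [FL11, BFL16]).** *Let $f_i$ be nonnegative functions with total sensitivity $\sum_i\sup(f_i/\sum_jf_j)\le\mathcal G$, where $\mathcal G\ge2$. Suppose every nonnegative rescaling of the family has pseudo-dimension at most $\dim$. Then some $O(\varepsilon^{-2}\mathcal G\dim\log\mathcal G)$ reweighted functions approximate $\sum_if_i$ within $1\pm\varepsilon$ everywhere.*

For the functions $\psi_i$ we may take $\dim=\tilde O(q+d)$. To see this, let $F$ be the companion matrix of $\rho$. The stationary state covariance solves a linear system with the invertible matrix $I-F\otimes F$. Hence each $\psi_i$ is a rational function of $(\beta,\rho)$ of degree $\mathrm{poly}(q,T)$ with a nonvanishing denominator. Polynomial inequalities of degree $D$ in $m$ parameters have VC-dimension $O(m\log(2D))$ [GJ95], which gives the bound.

### 4.2 Proof of Theorems 4.1 and 4.2

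We use three lemmas, proved in Sections 4.3–4.5.

**Lemma 4.5 (Templates give lower bounds).** *Given an $n$-separated template over $\mathcal R$, there is a panel with the same patterns for which every $\varepsilon$-coreset over $\mathcal R$ has size $\Omega(n\Delta)$. If the template consists of spikes, the coreset involves $\Omega(n\Delta)$ individuals.*

**Lemma 4.6 (Unit roots separate patterns).** *Let $U\subseteq\mathbb R^q$ be open and let $\rho^*\in U\cap\overline{\mathcal S}_q$. Suppose $a_{\rho^*}$ has exactly $r\ge2$ unit roots and the multiplicity of $-1$ is even, possibly zero. For large $T$, there are $n=\Omega(T^{r-1})$ patterns of size $r$ whose spikes form an $n$-separated template over $U\cap\mathcal S_q$. The constant depends only on $U$ and $\rho^*$.*

**Lemma 4.7 (Total sensitivity).** *Let $\mathcal K\subseteq\overline{\mathcal S}_q$ be compact. Suppose each $a_\rho$ with $\rho\in\mathcal K$ has at most $\nu$ unit roots, each of multiplicity at most $\mu$. Then the functions $\psi_i$ have total sensitivity $O_{\mathcal K}(dT^{\nu+2\mu+1})$ over $\mathbb R^d\times(\mathcal K\cap\mathcal S_q)$.*

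*Proof of Theorem 4.1.* For the lower bound, apply Lemma 4.6 with $a_{\rho^*}=(1-z)^r$ and $U=\mathbb R^r$, pad $\rho$ with zeros, and use Lemma 4.5.

For the upper bound, group the pairs $(i,t)$ by the set $O_i\cap[0,t]$ up to translation. There are at most $\sum_{j<r}\binom{T-1}{j}\le T^{r-1}$ groups. Within a group,
$$\psi_{it}=\langle Z_{it},\,c(\rho)\otimes v\rangle^2,$$
where $Z_{it}$ concatenates the observations up to time $t$ and $c(\rho)$ depends only on the group. These are squares of linear forms in at most $r(d+1)$ variables. So $O_r(\Delta)$ pairs per group suffice. ∎

On a complete panel, the same standard linearization needs only $q+1$ groups, since the predictor uses the last $q$ observations. The size is then $O_q(\Delta)$ over all of $\mathcal S_q$. Thus the growth in $T$ is caused by the gaps.

*Proof of Theorem 4.2.* Put $m=\lceil(1-\lambda)^{-1}\rceil$ and $s=\lfloor q/m\rfloor$. If $s\ge1$, the polynomial $1-\frac1m\sum_{j=1}^mz^{sj}$ has $\|\rho\|_2^2=1/m$ and no zero in the open disc. It vanishes at all $s$-th roots of unity, so $\nu\ge s$.

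For the lower bound we may assume $\nu\ge4$, since one spike already gives $\Omega(\Delta)$. Take $\rho$ attaining $\nu$. If $-1$ has odd multiplicity, select one factor $1+z$. Otherwise select a real quadratic factor with two unit roots. In the $j\in\{1,2\}$ selected linear factors, replace $1-\alpha z$ by $1-\gamma\alpha z$, where $\gamma<1$.

On the unit circle, $|1-\gamma\alpha z|^2=\gamma|1-\alpha z|^2+(1-\gamma)^2$. By Parseval's identity, the new coefficient vector $\rho^*$ satisfies
$$1+\|\rho^*\|_2^2=\gamma^j(1+\|\rho\|_2^2)+O((1-\gamma)^2).$$
For $\gamma$ near $1$, it lies in the open set $U=\{\rho:\|\rho\|_2^2<1-\lambda\}$. It has at least $\nu-2$ unit roots, and $-1$ has even multiplicity. Lemmas 4.6 and 4.5 give the lower bound.

For the upper bound we use [BEK99, Theorem 4.1]: a complex polynomial of degree at most $q$, with constant term $1$ and coefficients of modulus at most $1$, has a zero of order $O(\sqrt q)$ at $1$. Rotating the variable gives the same bound at every unit root. So Lemma 4.7 applies with $\mu=O(\sqrt q)$. Select individuals by Theorem 4.4 and keep all of their at most $T$ pairs. For $\mathcal S_q$, do the same with $\nu=\mu=q$. ∎

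For example, $(1-z+z^2)(1+\frac23z)$ has two unit roots and $\|\rho\|_2^2=2/3$. At the value $\lambda=0.2$ used in the experiments of [HSV20], order $q=3$ therefore already forces size $\Omega(T\Delta)$.

**Remark 4.8 (Other summaries and initial conditions).** Take an arbitrary subset of $n$ separated spikes as outcomes, with zero features. By (2), a $(1\pm\frac1{10})$-approximation at $\rho^{(k)}$ reveals whether spike $k$ is present. Hence any data structure that answers all queries needs $\Omega(n)$ bits, even if it stores imputed or synthetic data.

The covariance $(P_\rho^\top P_\rho)^{-1}$ of [HSV20] starts the process outside stationarity. For $\rho\in\mathcal R_\lambda$, its restriction to a window of fixed length converges to (1) as the window moves later. The finitely many strict inequalities (2) thus survive a late enough translation. The lower bound of Theorem 4.2 holds for that covariance too, with $T$ the length of the window.

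### 4.3 Proof of Lemma 4.5: From templates to coreset size

Let $D=d+1$, and let $\mathbf e_1,\dots,\mathbf e_D$ be the standard basis. For each series $(s_t)$ of the template and each $1\le a<b\le D$, create an individual with $z_t=s_t(\mathbf e_a-\mathbf e_b)$. The objective is $\sum_ku_k(\rho)\,v^\top Av$, where $A=DI-\mathbf 1\mathbf 1^\top$ is the Laplacian of the complete graph.

A coreset with $m_k$ pairs from class $k$ has objective $\sum_ku_k(\rho)\,v^\top A_kv$. Here $A_k$ is a weighted Laplacian with at most $m_k$ edges. The coreset guarantee extends to all $v\in\mathbb R^D$ by scaling and continuity, so
$$\Big\|\sum_ku_k(\rho)(A_k-A)\Big\|\le\varepsilon D\sum_ku_k(\rho).$$
Choose $k$ maximizing $\|A_k-A\|$ and take $\rho=\rho^{(k)}$. Then (2) gives $\frac13\|A_k-A\|\le\frac53\varepsilon D$. Consequently $\|A_k-A\|\le5\varepsilon D\le D/2$ for every $k$.

Let $w_{ab}$ be the edge weights of one $A_k$. Its eigenvalues on $\mathbf 1^\perp$ are at least $D/2$, so its trace gives $\sum w_{ab}\ge\frac12\binom D2$. The Frobenius norm of $A_k-A$ gives $2\sum(w_{ab}-1)^2\le25\varepsilon^2D^3$. By Cauchy–Schwarz,
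$$m_k\ge\frac{(\sum w_{ab})^2}{\sum w_{ab}^2}\ge\frac{\frac14\binom D2^2}{D^2+25\varepsilon^2D^3}=\Omega(\Delta).$$
Sum over $k$. For spikes, each individual has only one nonzero term, so the same bound counts individuals. ∎

### 4.4 Proof of Lemma 4.6: Separating the patterns

**Passing to the unit circle.** Let $p=\lfloor r/2\rfloor$. The assumption on $-1$ lets us write
$$a_{\rho^*}(z)=B(z)(1-z)^{r-2p}\prod_{l=1}^p(1-2z\cos\omega_l^*+z^2),\qquad\omega_l^*\in[0,\pi],$$
where $B$ is real and has no zero in the closed disc. Since $U$ is open, we may perturb the frequencies so that $\omega_l^*=b_l\theta^*\in(0,\pi)$ for integers $b_1>\dots>b_p>0$. When $p=1$, we take $b_1=1$.

Let $E=\{\pm b_1,\dots,\pm b_p\}$, with $0$ added if $r$ is odd. Thus $|E|=r$. For $\omega\in\mathbb R^p$, put $\omega(\pm b_l)=\pm\omega_l$ and $\omega(0)=0$. Choose a small open neighborhood $\mathcal N\subset(0,\pi)^p$ of $\omega^*$. For $\omega\in\mathcal N$, the $r$ numbers $e^{\mathrm i\omega(b)}$ are distinct, and
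$$B(z)\prod_{b\in E}\big(1-\gamma e^{\mathrm i\omega(b)}z\big)$$
defines a vector $\rho_\gamma\in U\cap\mathcal S_q$ for all $\gamma<1$ close to $1$.

Multiply (1) by $1-\gamma^2$. Near each $\omega(b)$, the density becomes a Poisson kernel times a function converging uniformly to a positive continuous limit. Away from these points it tends to zero. Therefore, as $\gamma\uparrow1$,
$$(1-\gamma^2)\,\Omega_{\rho_\gamma}[O]\to\Gamma[O]:=V_O\,\mathrm{diag}(m_b)\,V_O^*,\qquad V_O=\big(e^{\mathrm i\omega(b)t}\big)_{t\in O,\,b\in E},$$
where $m_b=m_{-b}>0$ depends continuously on $\omega$.

For $|O|=r$, let $F_O(\omega)=\det V_O$. By (3),
$$\bar u_O(\omega):=\lim_{\gamma\uparrow1}\frac{u_O(\rho_\gamma)}{1-\gamma^2}=\begin{cases}\det\Gamma[O^-]/\det\Gamma[O]&\text{if }F_O(\omega)\ne0,\\ +\infty&\text{if }F_O(\omega)=0\text{ and }\operatorname{rank}V_{O^-}=r-1.\end{cases}\tag{4}$$
It suffices to prove (2) for these limits.

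**Roots of unity of large degree.** Let $T_0=\lfloor cT\rfloor$, where the constant $c\le1/10$ is chosen below. Call an integer $L\in[T-T_0,T-1]$ *good* if Euler's function satisfies $\varphi(L)\ge L/2$. Since
$$\sum_{L\le x}\varphi(L)/L=6x/\pi^2+O(\log x),$$
at least $T_0/5$ integers are good when $T$ is large.

Fix an interval $\Theta$ around $\theta^*$, of length $2\pi\delta$, such that $(b_l\theta)_l\in\mathcal N$ for $\theta\in\Theta$. Call $h$ *admissible* for $L$ if $\gcd(h,L)=1$ and $2\pi h/L\in\Theta$. By inclusion–exclusion, a good $L$ has $\delta\varphi(L)+O(\sqrt L)\ge\delta T/3$ admissible values.

For each of them, $\zeta=e^{2\pi\mathrm ih/L}$ has degree $\varphi(L)\ge T/3$ over $\mathbb Q$. Hence:

> $(\star)$ A nonzero Laurent polynomial with rational coefficients and exponents in $(-T/6,T/6)$ does not vanish at $\zeta$.

**The case $r\ge4$.** Let $\mathcal D(x_0,\dots,x_{r-1})=\det(x_j^b)_{j,\,b\in E}$. For $x=(x_1,\dots,x_{r-2})$, expand along the last row:
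$$\mathcal D(1,x,y)=\sum_{b\in E}c_b(x)y^b,\qquad g_l:=c_{b_l}-c_{-b_l}.$$
Write $z^t=(z^{t_1},\dots,z^{t_{r-2}})$.

**Claim 4.9.** *There is an open ball $W\subset\{1<t_1<\dots<t_{r-2}<2\}$, depending only on $E$, with the following property. For integer vectors $t,t'\in T_0W$, the Laurent polynomial $g_1(z^t)$ is nonzero. If $t\ne t'$, so is $g_1(z^t)g_2(z^{t'})-g_2(z^t)g_1(z^{t'})$.*

*Proof.* Each monomial in the $c_b$ uses $r-2$ distinct exponents from $E$ and omits a pair $\{b,b'\}$. It occurs in $c_b$ and $c_{b'}$ with opposite coefficients $\pm1$, and in no other cofactor. In particular, a monomial omitting $\{b_l,-b_l\}$ has coefficient $\pm2$ in $g_l$ and does not occur in any other $g_{l'}$.

Let $\Phi=g_2/g_1$. We first show that the linear space
$$K=\Big\{k\in\mathbb R^{r-2}:\sum_jk_jx_j\partial_j\Phi\equiv0\Big\}$$
is zero. Both $g_1$ and $g_2$ are alternating, so $\Phi$ is symmetric and $K$ is invariant under permutations. If $K\ne0$, it therefore contains $(1,\dots,1)$ or $(1,-1,0,\dots,0)$.

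For $k\in K$, the function $\Phi$ is unchanged by the substitution $x_j\mapsto s^{k_j}x_j$. Letting $s\to\infty$ shows that $g_1$ and $g_2$ have the same top $k$-weighted degree, and that $\Phi$ is the ratio of their top parts. Both candidates for $k$ now fail.

- For $k=(1,\dots,1)$, the top monomials omit $\{-b_1,-b_2\}$. They have opposite signs in $g_1$ and $g_2$, so $\Phi=-1$. But the monomials omitting $\{b_1,-b_1\}$ occur only in $g_1$.
- For $k=(1,-1,0,\dots,0)$, some monomial of $g_2$ has first two exponents $b_1,-b_1$, and hence weighted degree $2b_1$. Every monomial of $g_1$ omits $b_1$ or $-b_1$, and so has smaller degree.

Thus $K=0$. Choose $t^0$ in the stated region with rationally independent coordinates. On the real curve $s\mapsto(e^{st_j^0})_j$, a nonzero Laurent polynomial becomes an exponential sum with distinct exponents, so it has finitely many zeros.

Consider the vectors $(x_j\partial_j\Phi)_j$ at points of this curve with $s\ne0$ and $g_1\ne0$. A vector orthogonal to all of them would lie in $K$, so they span $\mathbb R^{r-2}$. Choose $s_1,\dots,s_{r-2}$ giving a basis. The map
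$$t\mapsto\big(\Phi(e^{s_jt_1},\dots,e^{s_jt_{r-2}})\big)_{j=1}^{r-2}$$
has an invertible Jacobian at $t^0$. On a small ball $W$ around $t^0$, its denominators are nonzero and it is injective. Evaluating the polynomials of the claim at $z=e^{s_j/T_0}$ finishes the proof. ∎

Take $c=1/(25rb_1)$. Our family consists of the patterns
$$O=\{0,t_1,\dots,t_{r-2},L\},\qquad t\in T_0W\cap\mathbb Z^{r-2},\quad L\text{ good}.$$
There are $\Omega(T^{r-1})$ of them. All Laurent polynomials used below have exponents of absolute value at most $4rb_1T_0<T/6$, so $(\star)$ applies.

Fix $O$ and an admissible $h$ for its endpoint $L$. Put $\omega^0=(2\pi hb_l/L)_l$. Let $O'$ be any pattern of the family, with parameters $t',L'$.

If $L'\ne L$, then
$$F_{O'}(\omega^0)=\mathcal D(1,\zeta^{t'},\zeta^{L'-L}).$$
The integers $0,t_1',\dots,t_{r-2}',L'-L$ are distinct, because $0<|L'-L|<T_0<t_1'$. By the rearrangement inequality, the expansion of $\mathcal D(1,z^{t'},z^{L'-L})$ has a unique term of highest degree. Hence $F_{O'}(\omega^0)\ne0$ by $(\star)$.

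If $L'=L$, the first and last rows of $V_{O'}$ coincide at $\omega^0$. Subtract the first from the last and expand:
$$F_{O'}(\omega^0+\xi)=\mathrm iL\sum_{l=1}^pg_l(\zeta^{t'})\,\xi_l+O(\|\xi\|^2).$$
The functions $\mathrm i^pF_{O'}$ are real, since conjugation swaps $p$ pairs of columns. By Claim 4.9 and $(\star)$, their gradients at $\omega^0$ are nonzero and pairwise nonproportional.

We can therefore choose a real vector $\xi$ orthogonal to the gradient for $O$ and to none of the other gradients. By the implicit function theorem, some curve in $\{F_O=0\}$ passes through $\omega^0$ with tangent $\xi$. At a nearby point $\omega\ne\omega^0$ of this curve, $F_{O'}(\omega)\ne0$ for every $O'\ne O$ in the family. Also $V_{O^-}$ has rank $r-1$ there, since $g_1(\zeta^t)\ne0$ provides a nonzero cofactor at $\omega^0$.

By (4), $\bar u_O(\omega)=\infty$ and all other $\bar u_{O'}(\omega)$ are finite. This proves (2).

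**The case $r=2$.** Take $c=1/10$ and the patterns $\{0,L\}$ with $L$ good. At $\omega=2\pi h/L$ with $h$ admissible,
$$|F_{\{0,L'\}}|=2|\sin(2\pi hL'/L)|.$$
This vanishes exactly when $L\mid2L'$, which in our range means $L'=L$. Now apply (4).

**The case $r=3$.** Take $c=\delta/10$. Use the patterns $\{0,t,L\}$ such that $L$ is good, $T_0<t<T-T_0$, and $th\equiv1\pmod L$ for an admissible $h$. Each good $L$ gives at least $\delta T/3-2T_0=\Omega(T)$ patterns.

Here $E=\{-1,0,1\}$. The Vandermonde formula and a $2\times2$ calculation give
$$\det\Gamma[O]=64m_0m_1^2\sin^2\tfrac{\omega t}2\,\sin^2\tfrac{\omega L}2\,\sin^2\tfrac{\omega(L-t)}2,$$
$$\det\Gamma[O^-]=8m_1\sin^2\tfrac{\omega t}2\,\big(m_0+2m_1\cos^2\tfrac{\omega t}2\big).$$
Outside a finite set of frequencies, it follows that
$$\bar u_O(\omega)=\frac{m_0+2m_1\cos^2(\omega t/2)}{8m_0m_1\sin^2(\omega L/2)\,\sin^2(\omega(L-t)/2)}.$$

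Fix $O$ with its value $h$, and let $\omega\to2\pi h/L$. Then $\bar u_O\to\infty$. If $L'\ne L$, then $L$ divides neither $L'$ nor $L'-t'$, so $\bar u_{O'}$ stays bounded.

If $L'=L$, write $ht'\equiv\pm j\pmod L$ with $1\le j<L/2$. Admissible values lie in $(0,L/2)$, so no two of their inverses are negatives modulo $L$. Distinct patterns therefore have distinct $j$, and $O$ has $j=1$. Using $\sum_{j=1}^{L-1}\csc^2(\pi j/L)=(L^2-1)/3$, we obtain
$$\lim\sum_{O'\ne O}\frac{\bar u_{O'}}{\bar u_O}\le\sum_{2\le j<L/2}\frac{\sin^2(\pi/L)}{\sin^2(\pi j/L)}\le\frac{\pi^2}6-1<\frac23.$$
This proves (2) and completes the proof of Lemma 4.6. ∎

### 4.5 Proof of Lemma 4.7: Bounding the total sensitivity

**Comparison with a low-rank model.** We show that for each $\rho\in\mathcal K\cap\mathcal S_q$ there is $G\succeq0$ of rank at most $\nu$ with
$$c\,(I+G)\preceq\Omega_\rho\preceq C\,T^{2\mu}(I+G),\tag{5}$$
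where $c,C>0$ depend only on $\mathcal K$. By compactness, it suffices to work near a fixed $\rho^*\in\mathcal K$.

Write $a_\rho=\prod_j(1-\alpha_jz)$. For each distinct unit root of $a_{\rho^*}$, collect the nearby factors into a polynomial $A_l$ of degree at most $\mu$. The product $A=\prod_lA_l$ is real and has degree at most $\nu$. The remaining factors are bounded above and below on the unit circle. By (1), $\Omega_\rho$ is within constant factors of the covariance $\Omega_A$ of the stationary process with polynomial $A$. If $A=1$, take $G=0$.

Otherwise, let $\mathsf S$ be the $T\times T$ shift matrix and put $H=A(\mathsf S)^{-1}$. The process equals $H$ times its innovations, plus an independent linear function of its last $\deg A$ values before time $0$. Hence $\Omega_A=HH^\top+G$ with $G\succeq0$ of rank at most $\nu$.

We have $\|H^{-1}\|\le2^\nu$. The $A_l$ are pairwise coprime at $\rho^*$, so the partial fraction expansion $1/A=\sum_lP_l/A_l$ has bounded coefficients nearby. Since $\|(I-\alpha\mathsf S)^{-1}\|\le T$ for $|\alpha|\le1$, we get $\|H\|=O(T^\mu)$. This proves (5).

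**Reduction to small patterns.** Fix a pattern $O$ and $e\in\mathbb R^O$. For $J\subseteq O$, put
$$f_J=e_J^\top(I+G[J])^{-1}e_J,\qquad \delta_J=\det(G[J]+e_Je_J^\top)-\det G[J].$$
Then $\delta_J\ge0$, and $\delta_J=0$ when $|J|>\nu+1$. The matrix determinant lemma and the expansion of $\det(I+X)$ in principal minors give
$$f_J\det(I+G[J])=\sum_{J'\subseteq J}\delta_{J'}.$$
In particular, $\delta_J\le f_J\det(I+G[J])\le f_J\det(I+G[O])$. Applying the identity to $O$ yields $f_O\le\sum_{|J|\le\nu+1}f_J$. Together with (5), this gives
$$\psi_i\le\frac Cc\,T^{2\mu}\sum_{J\subseteq O_i,\ |J|\le\nu+1}\psi_{i,J},\qquad \psi_{i,J}:=e_{i,J}^\top\Omega_\rho[J]^{-1}e_{i,J}\le\psi_i.\tag{6}$$

**Leverage scores.** Fix $J$. For each $i$ with $J\subseteq O_i$, concatenate its observations on $J$ into a vector in $\mathbb R^{|J|(d+1)}$. Let $\ell_{i,J}$ be the leverage scores of these vectors. They sum to at most $|J|(d+1)$.

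For fixed $(\beta,\rho)$, the quantity $\psi_{i,J}$ is a sum of squares of linear functionals of this vector, and the functionals do not depend on $i$. Hence
$$\psi_{i,J}\le\ell_{i,J}\sum_{i':\,J\subseteq O_{i'}}\psi_{i',J}\le\ell_{i,J}\,\psi.$$
Substitute this into (6), and sum over $i$ and the $O(T^{\nu+1})$ sets $J$. ∎

## 5 Coresets for well-conditioned covariances

Let $\mathcal R_{\lambda,\kappa}$ consist of those $\rho\in\mathcal R_\lambda$ for which the $T\times T$ matrix $\Omega_\rho$ has condition number at most $\kappa$. On this set, the reduction to OLSE of [HSV20] works for all patterns and costs a factor $\kappa$. We show that no construction avoids this factor.

**Theorem 5.1 (Dependence on the condition number).**

1. *Every panel has an $\varepsilon$-coreset over $\mathcal R_{\lambda,\kappa}$ that involves $\tilde O(\kappa\,d(q+d)/\varepsilon^2)$ individuals.*
2. *Fix $\lambda$. For every sufficiently large $\kappa$, there are $q<T\le\log^4\kappa$ and a panel for which every $\varepsilon$-coreset over $\mathcal R_{\lambda,\kappa}$ involves $\Omega(\Delta\,\kappa/\log^4\kappa)$ individuals.*

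### 5.1 Proof of Theorem 5.1: Upper bound

We have $\psi_i/\psi\le\kappa\|e_i\|^2/\sum_j\|e_j\|^2$. The leverage scores of the rows $z_{it}$ sum to at most $d+1$, so the total sensitivity is at most $\kappa(d+1)$. Apply Theorem 4.4. ∎

### 5.2 Proof of Theorem 5.1: Lower bound

We use the mean value form of the Montgomery–Vaughan inequality [MV74]. If the frequencies $\xi$ are $\delta$-separated modulo $1$, then
$$\bigg|\sum_{s=0}^{m-1}\Big|\sum_\xi c_\xi e^{2\pi\mathrm i\xi s}\Big|^2-m\|c\|^2\bigg|\le\delta^{-1}\|c\|^2.\tag{7}$$

**The instance.** For large $n$, choose an integer $\ell=\Theta(n\log n)$ such that $\ell\ge6n$ and $[\ell,2\ell]$ contains $2n$ distinct primes. Name them $\ell_{j,0},\ell_{j,1}$ for $j\in[n]$. Put $T=8\ell^3$, $q=T-1$ and $K=3\cdot2^n$. We count time backwards, so that $s=0$ is the last period.

For $\alpha\in\{0,1\}^n$, let $O_\alpha$ consist of all periods except the positive multiples of $\ell_{1,\alpha_1},\dots,\ell_{n,\alpha_n}$. Its spike is the indicator $\chi$ of $s=0$. Define the Toeplitz matrix
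$$\Gamma_\alpha=I+K\sum_{j=1}^nC_{\ell_{j,1-\alpha_j}},\qquad C_m(s,s')=\mathbf 1[m\mid s-s'].$$
Each $C_m$ here is positive semidefinite, has rank $m\le2\ell$, and has norm at most $8\ell^2$. So $I\preceq\Gamma_\alpha\preceq\kappa_0I$ with $\kappa_0=1+8n\ell^2K$.

**The matrices are valid queries.** Let $\rho$ be the Yule–Walker predictor of order $q$ for $\Gamma_\alpha$, and let $\sigma^2$ be its error variance. For any positive definite Toeplitz matrix of size $q+1$, this predictor is stationary and reproduces the given autocovariances [BD91, §8.1]. Thus $\Omega_\rho=\Gamma_\alpha/\sigma^2$.

Prediction variances do not increase with the order, and their product is $\det\Gamma_\alpha\le\kappa_0^{2n\ell}$. Since $\Gamma_\alpha\succeq I$,
$$1+\|\rho\|_2^2\le\sigma^2\le\kappa_0^{2n\ell/T}=\exp(O(n^2/\ell^2))\to1.$$
Hence $\rho\in\mathcal R_{\lambda,\kappa_0}$ for large $n$. The common factor $\sigma^2$ does not affect (2), so we compute costs with $\Gamma_\alpha$.

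**The other spikes are cheap.** Let $\alpha'\ne\alpha$, and choose $j$ with $\alpha_j'=1-\alpha_j$. Let $\phi$ be the indicator of the multiples of $\ell_{j,\alpha_j'}$. Then $\Gamma_\alpha\succeq K\phi\phi^\top$, and $\phi$ restricts to $\chi$ on $O_{\alpha'}$. Therefore
$$\chi^\top\Gamma_\alpha[O_{\alpha'}]^{-1}\chi\le1/K.$$

**The spike on $O_\alpha$ is expensive.** Let $\mathcal W$ be the span of the real sequences with one of the periods $\ell_{j,1-\alpha_j}$. Each $\phi\in\mathcal W$ is an exponential sum with coefficient vector $c$, whose frequencies are fractions with these primes as denominators. The frequencies are $1/(4\ell^2)$-separated, and multiplication by any $\ell_{j,\alpha_j}$ permutes them modulo $1$.

Let $M$ be the set of all multiples of the primes $\ell_{j,\alpha_j}$ in $[0,T)$, including $0$. Apply (7) to the whole interval and to each of the $n$ progressions:
$$\|\phi\|^2\ge(8\ell^3-4\ell^2)\|c\|^2\ge4\ell^3\|c\|^2,\qquad \|\phi|_M\|^2\le12n\ell^2\|c\|^2\le\tfrac12\|\phi\|^2.$$
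Thus $\|\phi|_{M^c}\|^2\ge\|\phi|_M\|^2\ge\phi(0)^2$. Since $O_\alpha=\{0\}\cup M^c$,
$$\|\chi-\phi|_{O_\alpha}\|^2\ge(1-\phi(0))^2+\phi(0)^2\ge\tfrac12.$$

Let $y$ be the component of $\chi$ orthogonal to the restriction of $\mathcal W$ to $O_\alpha$. Then $y^\top\Gamma_\alpha[O_\alpha]y=\langle y,\chi\rangle=\|y\|^2\ge1/2$. Cauchy–Schwarz gives
$$\chi^\top\Gamma_\alpha[O_\alpha]^{-1}\chi\ge\tfrac12.$$

The other spikes cost less than $2^n/K=1/3$ in total, so the template is $2^n$-separated. Choose the largest $n$ with $\kappa_0\le\kappa$. Since $\kappa_0=\Theta(2^nn^3\log^2n)$ and $T=\Theta(n^3\log^3n)$, we have $2^n\ge\kappa/\log^4\kappa$ and $T\le\log^4\kappa$ for large $\kappa$. Lemma 4.5 completes the proof. ∎

## 6 Coresets for $\mathsf{AR}(1)$ errors

For $q=1$, each term involves at most two observations, whatever the pattern is.

**Theorem 6.1 (Coresets for $\mathsf{AR}(1)$ with gaps).** *Let $q=1$ and $\Lambda=\min\{T,1/\lambda\}$. With absolute constants,*
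$$\Omega(\Delta\log(2\Lambda))\le\mathrm{size}(\mathcal R_\lambda)\le O(\varepsilon^{-2}d\log(2\Lambda)).$$

Throughout the proof we divide all terms by $1-\rho^2$. The first term of an individual is then $e_{\rm first}^2$. Consider successive observed residuals $e',e$ at distance $g$, and put
$$\delta=\frac{e-e'}2,\qquad\eta=\frac{e+e'}2,\qquad\tau=\frac{1-\rho^g}{1+\rho^g}.$$
Their term is
$$\frac{(e-\rho^ge')^2}{1-\rho^{2g}}=(\tau^{-1/2}\delta+\tau^{1/2}\eta)^2.\tag{8}$$

### 6.1 Proof of Theorem 6.1: Upper bound

The cross terms $2\delta\eta=(e^2-e'^2)/2$ telescope. Therefore
$$\psi_i=\tfrac12(e_{\rm first}^2+e_{\rm last}^2)+\sum(\tau^{-1}\delta^2+\tau\eta^2),\tag{9}$$
where the sum runs over successive observations of $i$. The first terms can be sparsified on their own with $O(d/\varepsilon^2)$ pairs.

Let $G_*$ be the least power of two that is at least $1/\lambda$. Group the remaining pairs by the parity of $g$ and by its range. The ranges are $[G,2G)$ for powers of two $G<G_*$, and $[G,\infty)$ for $G=G_*$. Only $O(\log(2\Lambda))$ groups are nonempty.

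Fix a group and write $|\rho|=e^{-s}$, so that $s\ge\lambda/2$. The case $\rho=0$ follows by continuity. Then $\tau=\tanh(gs/2)^{\pm1}$, with one sign for the whole group. In the real variable $x=G/g$,
$$\Big|\frac{d\log\tau}{dx}\Big|=\frac gG\cdot\frac{gs}{\sinh gs}=\frac1{Gs}\cdot\frac{(gs)^2}{\sinh gs}\le4.$$
The first expression gives the bound on the dyadic ranges, and the second gives it on the last range.

Let $\tau_0$ be the value of $\tau$ at $x=1$. The functions $\phi_\pm=(\tau/\tau_0)^{\pm1/2}$ lie between positive absolute constants and have bounded derivatives. In the Hilbert space $\mathbb R\oplus L^2[0,1]$,
$$\phi_\pm(x)=\langle k_x,f_\pm\rangle,\qquad k_x=(1,\mathbf 1_{[x,1]}),\qquad f_\pm=(1,-\phi_\pm'),$$
where $\phi_\pm'$ is extended by zero. We have $\|k_x\|^2\le2$ and $\|f_\pm\|=O(1)$.

Index the pairs of the group by $j$. After changes of basis, write $\delta_j=\langle a_j,y\rangle$ and $\eta_j=\langle b_j,y'\rangle$. Here $y,y'$ are linear in $v$, and $\sum_ja_ja_j^\top$ and $\sum_jb_jb_j^\top$ are identity matrices of size at most $d+1$. Term $j$ equals $\langle R_j,Y\rangle^2$, where
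$$R_j=(k_{x_j}\otimes a_j,\ k_{x_j}\otimes b_j),\qquad Y=(\tau_0^{-1/2}f_-\otimes y,\ \tau_0^{1/2}f_+\otimes y').$$
The vectors $R_j$ do not depend on $(\beta,\rho)$. Since $k_xk_x^\top\preceq2I$, they satisfy $\sum_jR_jR_j^\top\preceq4I$ and $\sum_j\|R_j\|^2\le4(d+1)$.

Apply Theorem 4.3 to the vectors $R_j/2$ in their finite-dimensional span. It selects $O(d/\varepsilon^2)$ pairs with additive error at most
$$4\varepsilon\|Y\|^2=O(\varepsilon)\sum_j(\tau_j^{-1}\delta_j^2+\tau_j\eta_j^2).$$
By (9), the errors of all groups sum to $O(\varepsilon)\psi$. Rescaling $\varepsilon$ finishes the proof. ∎

### 6.2 Proof of Theorem 6.1: Lower bound

If $\Lambda<8^4$, use a single spike. Otherwise, let $J$ be the largest integer with $8^{2J+2}\le\Lambda$. For $j\in[J]$, take the constant series $8^{j/2}$, observed at the multiples of $8^{2j}$ in $[0,8^{2J+1}]$.

Class $j$ consists of all terms of series $j$ except the first. Class $J+1$ consists of all first terms. For $\rho=e^{-s}$, equation (8) gives
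$$u_j=8^{2J+1-j}\tanh(8^{2j}s/2)\quad(j\le J),\qquad 8^J\le u_{J+1}\le\tfrac87\,8^J.$$

For $k\le J+1$, choose $s=2\cdot8^{-2k}$. Then $\lambda\le s\le1/2$, so $\rho^2\le1-s\le1-\lambda$. In units of $8^{2J+1-k}$, class $k$ costs more than $3/4$, and class $j\ne k$ costs at most $\frac87\,8^{-|j-k|}$. The latter costs sum to less than $1/2$. The template is thus $(J+1)$-separated, and Lemma 4.5 applies. ∎

## 7 Conclusion, limitations, and future work

The independence of $T$ in coresets for GLSE depends on the panel having few patterns of gaps. With arbitrary gaps, each unit root permitted by the norm constraint costs roughly one factor of $T$. A bound on the condition number removes this polynomial growth in the number of sampled individuals, but the condition number itself must then be paid.

Several questions remain open. For arbitrary patterns over the whole stationary region, we place the exponent only between $q-1$ and $3q+2$. Under the norm constraint, the uncertainty in the exponent is $O(\sqrt q)$, and we have no closed formula for $\nu(q,\lambda)$. The bounds obtained by sensitivity sampling are not tight in $d$ and $\varepsilon$ jointly.

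Our lower bounds concern worst-case patterns and the guarantee for all parameters used in [HSV20]. Smaller summaries may exist when observations are missing at random, or when only the minimizer has to be preserved.
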